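\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{assumption}{\textbf{Assumption}}
\newenvironment{pf}{\par\noindent\textbf{\emph{Proof:}}\quad}{\hfill$\square$\par}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\title{\LARGE\bf A Direct Proof of the Data-Driven Existence Theorem for Target Output Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A target output controller feeds back selected linear functionals of the state and assigns the poles of their dynamics. Zhang, Xu, Darouach, and Fernando characterized its existence by two rank conditions on noise-free input and target output data, assuming that the input-state data matrix has full row rank. This paper gives a short, self-contained proof of their theorem under the same hypotheses. Necessity follows from one matrix identity. For sufficiency, the data are combined into a trajectory that leaves the origin, visits a basis of the target space, and returns to the origin. A gain for any prescribed poles is read off from this trajectory. No model-based existence criterion, controllability test, or pole placement theorem is invoked. The stabilization version and the model-based criterion follow as corollaries, and an example illustrates the construction.
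\end{abstract}

\section{Introduction}
In a large system, one often needs to regulate only a few linear functionals of the state, called target outputs. Fernando and Darouach \cite{FD} determined, in terms of the system matrices, when feeding back these outputs gives them autonomous dynamics with freely assignable poles. Such a target output controller may exist even if the full state is uncontrollable.

When the system matrices are unknown, existence has to be decided from data. For full state measurements, De Persis and Tesi \cite{DT} expressed feedback gains and closed-loop matrices through the data matrices. Van Waarde et al.\ \cite[Theos 8 and 16]{vW} gave a data-driven Popov--Belevitch--Hautus (PBH) test and described stabilizing gains by right inverses of the state data. Bianchin \cite{Bi} studied exact pole placement from data for controllable systems. For target outputs, Zhang, Xu, Darouach, and Fernando \cite[Theo 2]{ZXDF} showed that two rank conditions are necessary and sufficient, provided that the input-state data matrix has full row rank.

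Their proof rests on a chain of earlier results. Four rank computations convert the data conditions into model conditions, and \cite[Theo 3]{FD} is then applied. A recent proof of that criterion, in its continuous-time augmented form, can be found in \cite[Theo 3]{Fe}. It forms a reduced system with a generalized inverse, applies the PBH test \cite{Ha69}, and uses the pole assignability of controllable systems \cite{Wo}. The usual proof of this last fact requires, in turn, Heymann's reduction to one input \cite{He} and the controller canonical form.

This paper replaces the chain by one construction on the data. The contributions are twofold. First, we prove \cite[Theo 2]{ZXDF} under its original hypotheses, using only elementary linear algebra. Real, complex, and repeated poles are treated together, for any number of inputs. Second, under the same hypotheses, the proof gives an explicit gain and the stabilization criterion of \cite{ZXDF}. It also reverses the logical order, since the criterion of \cite{FD} becomes a special case.

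The construction adapts classical ideas. The use of right inverses comes from \cite{DT,vW}. Growing a trajectory with independent states is Hautus's device for proving Heymann's lemma \cite{Ha77}. The convolution that returns our trajectory to the origin is the trajectory form of the change of basis behind the controller canonical form. Trajectories from zero to zero are known as singular chains of a linear relation \cite{BTW}, and the corresponding Kronecker blocks were used to place zeros of pencils in \cite{BV}. Our point is that a single such chain can be obtained straight from the rank condition on the data, and that it suffices for the theorem.

Section II states the problem. Section III contains the proof and its consequences. Section IV works through an example, and Section V concludes.

{\bf Notations.} Matrices are real unless they involve a complex parameter $\lambda$. We write $\rk(M)$ and $\ker M$ for the rank and kernel of $M$, and $I$ for an identity matrix. A square matrix is Schur stable if all its eigenvalues have modulus less than one.

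\section{Preliminaries}
The system under study is
\begin{equation}\label{sys}
x(t+1)=Ax(t)+Bu(t),\qquad z(t)=Fx(t),
\end{equation}
with state $x(t)\in\R^n$, input $u(t)\in\R^m$, and target output $z(t)\in\R^r$. As in \cite{ZXDF}, $\rk(F)=r$ throughout. The feedback $u(t)=Kz(t)$ yields $z(t+1)=Nz(t)$ for every initial state exactly when
\begin{equation}\label{adm}
F(A+BKF)=NF.
\end{equation}
We call a pair $(K,N)\in\R^{m\times r}\times\R^{r\times r}$ \emph{admissible} if it satisfies \eqref{adm}.

\begin{definition}[Target Output Controller, \cite{FD,ZXDF}]
System \eqref{sys} has a target output controller of order $r$ if the eigenvalues of $N$ in \eqref{adm} can be assigned arbitrarily. That is, every real monic polynomial $p$ of degree $r$ equals $\det(sI-N)$ for some admissible pair $(K,N)$.
\end{definition}

We will use the elementary fact that, for matrices $P$ and $Q$ with equally many columns, the following are equivalent: $\rk\binom{P}{Q}=\rk(P)$; $\ker P\subseteq\ker Q$; and $Q=MP$ for some $M$.

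\section{Existence and design of target output controllers from data}
We first construct a right inverse of the target output data with prescribed poles, and then deduce the theorem.

\subsection{Data Matrices}
Given a trajectory $(u_d,x_d,z_d)$ of \eqref{sys} on $\{0,\dots,T\}$, set
\begin{align*}
U_p&=(u_d(0),\dots,u_d(T-1)),\\
X_p&=(x_d(0),\dots,x_d(T-1)),\\
Z_p&=(z_d(0),\dots,z_d(T-1)),\\
Z_f&=(z_d(1),\dots,z_d(T)).
\end{align*}
The matrix $X_p$ need not be measured. By \eqref{sys},
\begin{equation}\label{data}
Z_p=FX_p,\qquad Z_f=FAX_p+FBU_p.
\end{equation}

\begin{assumption}[Persistent Excitation, \cite{ZXDF}]\label{pe}
$\rk\binom{U_p}{X_p}=m+n$.
\end{assumption}

Since $F$ has full row rank, Assumption \ref{pe} implies that $\binom{U_p}{Z_p}$ has full row rank. In particular, $\rk(Z_p)=r$.

\begin{lemma}\label{key}
Suppose that $\rk(\lambda Z_p-Z_f)=\rk(Z_p)=r$ for all $\lambda\in\C$. Then, for every real polynomial $p(s)=s^r+a_1s^{r-1}+\dots+a_r$, there is $G\in\R^{T\times r}$ with
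$$Z_pG=I,\qquad \det(sI-Z_fG)=p(s).$$
\end{lemma}

\begin{pf}
Write $v\to w$ if $v=Z_pg$ and $w=Z_fg$ for some $g\in\R^T$. Linear combinations of arrows are arrows. Since $\rk(Z_p)=r$, at least one arrow leaves each $v\in\R^r$.

\emph{Step 1: A path through a basis.} Prolong a path
$$0=v_0\to v_1\to\dots\to v_k\qquad(k\ge0)$$
for as long as $v_1,\dots,v_k$ can be kept linearly independent, and let $V$ be their span. Then every arrow from $v_k$ ends in $V$. Fix one, say $v_k\to v_{k+1}$.

In fact, every arrow $v\to w$ with $v\in V$ ends in $V$. To see this, write $v_k=v+\sum_{i=1}^kb_iv_i$. Then $v_k\to w+\sum_{i=1}^kb_iv_{i+1}$, so $w\in V$.

Suppose that $k<r$, and take $L$ of full row rank with $\ker L=V$. We have just shown that $\ker LZ_p\subseteq\ker LZ_f$, so
\begin{equation}\label{quot}
LZ_f=MLZ_p
\end{equation}
for a square matrix $M$. Let $\xi M=\lambda\xi$ with $\xi$ a nonzero complex row vector. Then $\xi L\ne0$ and $\xi L(\lambda Z_p-Z_f)=0$, contrary to the hypothesis. Hence $k=r$.

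\emph{Step 2: Returning to the origin.} Since $v_{r+1}\in V$, there are real numbers $c_0=1,c_1,\dots,c_r$ with $\sum_{j=0}^rc_jv_{r+1-j}=0$. Put $v_i=0$ for $i<0$, so that $v_i\to v_{i+1}$ for all $i\le r$, and define $w_i=\sum_{j=0}^rc_jv_{i-j}$ for $0\le i\le r+1$. By linearity,
\begin{equation}\label{loop}
0=w_0\to w_1\to\dots\to w_r\to w_{r+1}=0.
\end{equation}
Each $w_i$ is $v_i$ plus a combination of earlier terms of the path, so $w_1,\dots,w_r$ is again a basis of $V$.

\emph{Step 3: Reading off $G$.} For $0\le i\le r$, use \eqref{loop} to choose $h_i\in\R^T$ with $Z_ph_i=w_i$ and $Z_fh_i=w_{i+1}$. Define $G$ on the basis by
\begin{equation}\label{G}
Gw_i=h_i-a_ih_0,\qquad i=1,\dots,r.
\end{equation}
Then $Z_pGw_i=w_i$ and $Z_fGw_i=w_{i+1}-a_iw_1$. Thus $Z_pG=I$, and the matrix of $Z_fG$ in this basis has first row $(-a_1,\dots,-a_r)$, ones on the subdiagonal, and zeros elsewhere. This is the companion matrix of $p$.
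\end{pf}

\subsection{Existence and Design}

\begin{theorem}[Existence from Data, {\cite[Theo 2]{ZXDF}}]\label{main}
Let Assumption \ref{pe} hold. System \eqref{sys} has a target output controller of order $r$ if and only if
\begin{gather}
\rk\begin{pmatrix}U_p\\Z_p\\Z_f\end{pmatrix}=\rk\begin{pmatrix}U_p\\Z_p\end{pmatrix},\label{c1}\\
\rk(\lambda Z_p-Z_f)=\rk(Z_p),\quad\forall\lambda\in\C.\label{c2}
\end{gather}
\end{theorem}

\begin{pf}
\emph{Necessity.} For any admissible pair $(K,N)$, substituting $FA=NF-FBKF$ into \eqref{data} gives
\begin{equation}\label{id}
Z_f=NZ_p+FB(U_p-KZ_p),
\end{equation}
which proves \eqref{c1}. Given $\lambda\in\C$, choose the pair so that $\lambda$ is not an eigenvalue of $N$. As $\binom{U_p}{Z_p}$ has full row rank, some $G$ satisfies $U_pG=K$ and $Z_pG=I$. By \eqref{id}, $(\lambda Z_p-Z_f)G=\lambda I-N$. This matrix is invertible, which proves \eqref{c2}.

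\emph{Sufficiency.} By \eqref{c1}, $Z_f=T_1U_p+T_2Z_p$ for some $T_1,T_2$. Comparing with \eqref{data} and cancelling $\binom{U_p}{X_p}$ gives $T_1=FB$ and $T_2F=FA$. Hence, whenever $Z_pG=I$, the pair $(K,N)=(U_pG,Z_fG)$ is admissible:
$$NF=(T_1K+T_2)F=FBKF+FA.$$
By \eqref{c2} and Lemma \ref{key}, $G$ can be chosen to give $N$ any real monic characteristic polynomial of degree $r$.
\end{pf}

\begin{remark}
Lemma \ref{key} is a data form of the pole placement theorem, so the argument above includes the part that earlier proofs leave to citations. Step 1 does the work of both the PBH test and Heymann's lemma, and controllability never appears as an intermediate property. A reader who grants pole placement under the PBH rank condition \cite{Wo,Ha69} can omit the lemma. Indeed, by \eqref{c2}, the first factor in
$$\lambda Z_p-Z_f=(\lambda I-T_2,\ -T_1)\binom{Z_p}{U_p}$$
has rank $r$ for all $\lambda$, and $(K,T_1K+T_2)$ is admissible for every $K$. These two facts also appear in the design results \cite[Theos 3 and 4]{ZXDF}.
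\end{remark}

The proof supplies the controller as well.

\begin{corollary}[Explicit Gain]
Let Assumption \ref{pe}, \eqref{c1}, and \eqref{c2} hold. Take $w_i,h_i$ from the proof of Lemma \ref{key}, and put $W=(w_1,\dots,w_r)$. For any real $a_1,\dots,a_r$, the feedback $u(t)=Kz(t)$ with
\begin{equation}\label{gain}
K=U_p\,(h_1-a_1h_0,\ \dots,\ h_r-a_rh_0)\,W^{-1}
\end{equation}
yields $z(t+1)=Nz(t)$, where $\det(sI-N)=s^r+a_1s^{r-1}+\dots+a_r$.
\end{corollary}

\begin{pf}
This is $K=U_pG$ with $G$ given by \eqref{G}.
\end{pf}

\begin{remark}
The vectors $w_i,h_i$ do not depend on the desired poles, and they are found by solving linear equations. To prolong the path in Step 1, solve $Z_pg=v_k$ and try $Z_fg$ and $Z_f(g+d)$, with $d$ running through a basis of $\ker Z_p$. If all of these lie in the current span, then so does the end of every arrow from $v_k$.
\end{remark}

The same construction recovers \cite[Cor 3]{ZXDF}.

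\begin{corollary}[Stabilization]
Let Assumption \ref{pe} hold. There is an admissible pair with $N$ Schur stable if and only if \eqref{c1} holds and $\rk(\lambda Z_p-Z_f)=\rk(Z_p)$ whenever $|\lambda|\ge1$.
\end{corollary}

\begin{pf}
Necessity is proved as in Theorem \ref{main}, since one Schur stable $N$ serves for all $|\lambda|\ge1$.

For sufficiency, carry out Step 1. If $k<r$, its last paragraph now shows that $M$ is Schur stable. Steps 2 and 3, with $k$ in place of $r$ and $p(s)=s^k$, define $G$ on $V$ so that $Z_pG$ is the identity on $V$ and $Z_fG$ is a nilpotent map of $V$ into itself. (There is nothing to define if $k=0$.) Extend $G$ to a right inverse of $Z_p$ by choosing preimages of a basis of a complement of $V$. As in Theorem \ref{main}, $(K,N)=(U_pG,Z_fG)$ is admissible. If $k=r$, then $N$ is nilpotent. Otherwise \eqref{quot} gives $LN=ML$, so $N$ is nilpotent on $V$ and induces on $\R^r/V$ a map similar to $M$. In both cases $N$ is Schur stable.
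\end{pf}

Finally, we obtain \cite[Theo 3]{FD}, on which the proof in \cite{ZXDF} was based.

\begin{corollary}[Model-Based Criterion]
System \eqref{sys} has a target output controller of order $r$ if and only if $\rk\binom{FA}{F}=r$ and $\rk(\lambda F-FA,\ FB)=r$ for all $\lambda\in\C$.
\end{corollary}

\begin{pf}
The proof of Theorem \ref{main} uses only \eqref{data} and Assumption \ref{pe}; the columns need not be consecutive samples. Apply it to $X_p=(I,0)$, $U_p=(0,I)$, $Z_p=(F,0)$, and $Z_f=(FA,FB)$, each with $n+m$ columns. Then \eqref{c1} and \eqref{c2} become the stated conditions.
\end{pf}

\section{Numerical example}
Let $A=\mathrm{diag}(1,1,2)$ and
$$F=B^\top=\begin{pmatrix}1&0&0\\0&1&0\end{pmatrix}.$$
This system is not stabilizable, and no single input direction controls both target outputs. An experiment with $T=5$ and $x_d(0)=(0,0,1)^\top$ gives
\begin{align*}
U_p&=\begin{pmatrix}1&0&0&-1&0\\0&1&0&0&0\end{pmatrix},\\
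Z_p&=\begin{pmatrix}0&1&1&1&0\\0&0&1&1&1\end{pmatrix},
\end{align*}
and $Z_f=Z_p+U_p$. The kernel of $\binom{U_p}{Z_p}$ is spanned by $(1,0,-1,1,0)^\top$, which the last row $(1,2,4,8,16)$ of $X_p$ does not annihilate. Hence Assumption \ref{pe} holds. Conditions \eqref{c1} and \eqref{c2} follow from $Z_f=Z_p+U_p$ and the independence of the rows of $\binom{U_p}{Z_p}$.

The first three data columns provide the path
$$0\to\binom10\to\binom11\to\binom11.$$
Here $v_3-v_2=0$, so $w_i=v_i-v_{i-1}$, and \eqref{loop} reads
$$0\to\binom10\to\binom01\to0.$$
With $e_i$ the standard basis vectors of $\R^5$, we may take $h_0=e_1$, $h_1=e_2-e_1$, and $h_2=e_3-e_2$. Formula \eqref{gain} gives
$$K=\begin{pmatrix}-1-a_1&-a_2\\1&-1\end{pmatrix},\quad
N=I+K=\begin{pmatrix}-a_1&-a_2\\1&0\end{pmatrix},$$
and $\det(sI-N)=s^2+a_1s+a_2$, as required.

\section{Conclusion}
We have proved the data-driven existence theorem of \cite{ZXDF} from elementary linear algebra, under its original assumptions of exact data and a full-row-rank input-state data matrix. One identity gives necessity, and one trajectory from the origin back to the origin gives sufficiency and an explicit gain. The conditioning of the basis $W$ and the effect of noise have not been analyzed. It would be useful to know how the freedom in choosing the path can be used to improve them.

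\end{document}
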